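\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On a sharp threshold for the absolute continuity of infinitely divisible
distributions with slowly decaying characteristic functions}
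\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\phi$ be the characteristic function of an infinitely divisible distribution on
$\R^d$, and let $-\log|\phi|$ agree with a sufficiently regular, slowly varying profile
$\ell$ up to a relative error $\eps(R)\downarrow0$, where $\eps(R)\gtrsim1/R$. We show
that this forces absolute continuity if $\liminf\ell(R)\log(1/\eps(R))/\log R>d/2$, and
that it does not if this lower limit is smaller than $d/2$. Nothing is assumed about the
L\'evy measure. In particular, $|\phi(u)|\asymp|u|^{-c/\log\log|u|}$ implies the existence
of a density if $c>d/2$. For each $0<c<d/2$ there are two infinitely divisible
distributions with this decay and with identical $|\phi|$, one singular and the other
absolutely continuous.
\end{abstract}

\section{Introduction}

Let $\mu$ be an infinitely divisible distribution (IDD) on $\R^d$ with Gaussian covariance
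$\Sigma$ and L\'evy measure $\nu$. Its characteristic function
$\phi(u)=\F\mu(u)=\int e^{i\langle u,x\rangle}\mu(\d x)$ has no zeros, and the
L\'evy--Khintchine formula gives
\[
\Psi(u):=-\log|\phi(u)|=\tfrac12\langle u,\Sigma u\rangle
+\int\big(1-\cos\langle u,x\rangle\big)\nu(\d x),\qquad u\in\R^d .
\]
We ask when the size of $|\phi|$ decides whether $\mu$ has a Lebesgue density.

By the Riemann--Lebesgue lemma, $\Psi(u)\to\infty$ is necessary. The classical sufficient
condition of \citet{HW} is logarithmic growth of $\Psi$. By Plancherel's theorem,
$\liminf\Psi(u)/\log|u|>d/2$ is enough. Related criteria are due to \citet{Kal} and
\citet{KS}. They make a power of $|\phi|$ integrable and so do not apply if
$\Psi(u)=o(\log|u|)$. Singular IDDs with $\Psi(u)\to\infty$ exist, see \citet{Orey} and
\citet{Brown}. Results that cover slowly growing exponents rely on additional structure,
such as absolute continuity of $\nu$ or of a convolution power
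(\citealp{FV}; \citealp[Thm.~27.7]{Sato}), rotation invariance \citep{Zab}, or isotropic
unimodality \citep{GRT}. The necessary and sufficient condition of \citet{Tucker} is also
formulated through $\nu$. As \citet{KS} recall, Hartman and Wintner already drew attention
to the gap between $\Psi\to\infty$ and logarithmic growth, and Tucker considered Fourier
methods too crude for the problem.

Our starting point is the work of \citet{Trabs}. Under a bounded variation condition on
the L\'evy measure he derived the matching upper and lower bounds
$|\phi(u)|=|u|^{-\alpha+o(1)}$, and he used the lower bound to study deconvolution. We take
two-sided bounds as the hypothesis and impose no condition on $\nu$. The lower bound on
$|\phi|$ then becomes a source of regularity, for the following reason. About $\Psi(u)$
jumps are larger than $1/|u|$. If the relative oscillation of $\Psi$ near $u$ is $\eps$,
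each of these jumps has, after symmetrization, a characteristic function of size $\eps$ at
$u$. Conditionally on the numbers of jumps, one should therefore see the decay
$\eps^{\Psi(u)}$ instead of $e^{-\Psi(u)}$.

We show that square integrability of $\eps^{\Psi}$ marks the true threshold, to first
order in the exponent. Let $\ell(|u|)$ be the unbounded exponent of a subordinate Brownian
motion with $\ell(R^{1+o(1)})\sim\ell(R)$. The profile $\ell$ may grow like $\log R$, like a
smaller power of $\log R$, or like any iterated logarithm. Let $\eps(R)\gtrsim1/R$ decrease
to zero, and consider all IDDs with
\begin{equation}\label{eq:class}
\big|\Psi(u)-\ell(|u|)\big|\le\eps(|u|)\,\ell(|u|)\qquad\text{for all large }|u|.
\end{equation}
The decisive quantity is
\begin{equation}\label{eq:kappa}
\kappa:=\liminf_{R\to\infty}\frac{\ell(R)\log(1/\eps(R))}{\log R}\in[0,\infty].
\end{equation}
Every L\'evy process satisfying \eqref{eq:class} has a density at all times $t$ with
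$t\kappa>d/2$ (Theorem~\ref{thm:ac}), and one of these processes is singular at all times
with $t\kappa<d/2$ (Theorem~\ref{thm:sing}). If $\kappa<d/2$ and
$\ell(R)\gtrsim(\log R)^{0.99}$, even the exact knowledge of $|\phi|$ is insufficient: a
singular and an absolutely continuous IDD satisfying \eqref{eq:class} can have the same
modulus $|\phi|$ (Theorem~\ref{thm:pair}). Hence no condition on $|\phi|$ alone
characterizes the absolute continuity of an IDD. When $|\phi|$ is known up to constant
factors, the threshold lies at the decay $|u|^{-d/(2\log\log|u|)}$
(Corollary~\ref{cor:loglog}). The critical case $t\kappa=d/2$ is not decided here.

Several of our tools are borrowed. Expansions in the number of jumps are classical in this
subject, see \citet[Sec.~27]{Sato}. Asymmetric L\'evy measures are handled with the
majorant principle for even exponents and with Hal\'asz's method for large values, see
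\citet{Mont}. Singular measures are built by repeated random sampling, as in
\citet{Koerner}. Theorem~\ref{thm:pair} exploits that differences can be more numerous than
sums, cf.\ \citet{HRY}. Its proof uses a variant of the soft covering argument of
\citet{Wyner} and a variance bound for the information content in the spirit of
\citet{Salez}.

\section{Absolute continuity under two-sided bounds}

We begin with some notation. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$,
$A\asymp B$ means $A\lesssim B\lesssim A$, and $A\sim B$ means $A/B\to1$. Constants $c,C>0$
may change from line to line. The symmetrization of a measure $\rho$ is
$\rho^s(A):=(\rho(A)+\rho(-A))/2$. For finite positive $\rho$ we have $\rho\le2\rho^s$ and
$\F\rho^s=\Re\F\rho$. The law at time $t$ of the L\'evy process generated by an IDD $\mu$ is
denoted by $\mu^t$. We call $\Psi$ \emph{slowly varying} if
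\[
\Psi(u)\to\infty\quad\text{and}\quad
\sup_{|u|/2\le|v|\le2|u|}\Big|\frac{\Psi(v)}{\Psi(u)}-1\Big|\to0
\qquad\text{as }|u|\to\infty .
\]

The basic criterion involves no profile. It compares the growth of $\Psi$ with its own
oscillation.

\begin{prop}\label{prop:crit}
Let $\mu$ be an IDD on $\R^d$ with slowly varying $\Psi$. For $\theta\in(0,1)$ put
\[
\omega(u):=\sup\Big\{\Big|\frac{\Psi(u+v)}{\Psi(u)}-1\Big|:\ \Psi(v)\le\theta\Psi(u)\Big\}.
\]
If for some $\theta\in(0,1)$
\begin{equation}\label{eq:crit}
\liminf_{|u|\to\infty}\frac{\theta\,\Psi(u)\log(1/\omega(u))}{\log|u|}>\frac d2,
\end{equation}
then $\mu$ is absolutely continuous.
\end{prop}

\begin{proof}
\emph{Step 1: a smooth count of the jumps.} Iterating the definition of slow variation
gives $\Psi(u)=o(|u|)$, so that $\Sigma=0$. It also gives
$\Psi(|u|v)\lesssim|v|^{-1/2}\Psi(u)$ for $0<|v|\le1$ and large $|u|$.

Take a real radial $g\in C_c^\infty$, $g\ne0$, supported in $\{|v|\le1/2\}$. Write
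$(\F g)^2(x)=Q(|x|)$ and put $\chi(x):=c\int_{|x|}^\infty sQ(s)\d s$, with $c$ such that
$\chi(0)=1$. Since $\nabla\chi(x)=-cx(\F g)^2(x)$, the function $\chi$ is a radially
decreasing Schwartz function with spectrum in the unit ball. Thus
$\chi(x)=\int_{|v|\le1}\cos\langle v,x\rangle\zeta(v)\d v$ for a bounded even $\zeta$ with
$\int\zeta=1$. The function
\[
h(R):=\int\big(1-\chi(Rx)\big)\nu(\d x)=\int\Psi(Rv)\zeta(v)\d v,\qquad R\ge0,
\]
is continuous and nondecreasing with $h(0)=0$. Dominated convergence yields
$h(|u|)\sim\Psi(u)$. Consequently $\sup_{|v|\le R}\Psi(v)\sim h(R)$ and, for large $|u|$,
\begin{equation}\label{eq:half}
\Psi(v)\le\theta\Psi(u)\quad\Longrightarrow\quad|v|\le|u|/2 .
\end{equation}
In particular $\omega(u)\to0$.

\emph{Step 2: conditioning.} By \eqref{eq:crit} there is $\beta>d/2$ with
$\omega(u)^{\theta\Psi(u)}\le|u|^{-\beta}$ for large $|u|$. Fix $0<\delta\le1/100$ with
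$(1-5\delta)\beta>d/2$. Put $R_0=h_0=0$, and for $j\ge1$ choose $R_j$ with
$h(R_j)=h_j:=(1+\delta)^j$. Slow variation implies $R_{j+1}/R_j\to\infty$. For $j\ge1$ define
\[
M_j:=h_j-h_{j-1},\qquad
\rho_j(\d x):=\frac{\chi(R_{j-1}x)-\chi(R_jx)}{M_j}\,\nu(\d x),\qquad f_j:=\F\rho_j .
\]
The $\rho_j$ are probability measures and $\nu=\sum_jM_j\rho_j$. Hence, up to centering
constants, $\mu$ is the law of an almost surely convergent series of independent terms,
the $j$th of which is a sum of $N_j$ independent variables with law $\rho_j$. Here $N_j$ is
Poisson with mean $M_j$. Since $\sum_j1/M_j<\infty$, we have $N_j/M_j\to1$ almost surely.
Given $(N_j)$, the characteristic function of the series has modulus
\[
\Phi(u):=\prod_{j\ge1}|f_j(u)|^{N_j}.
\]
We fix a sequence with $N_j/M_j\to1$ and prove $\Phi\in L^2$. Then almost every conditional
law has a density, and so has $\mu$.

\emph{Step 3: the real parts.} Let $q\ge1$ be the smallest integer with
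$(1+\delta)^{-q}<\theta$, and fix an integer $p$ with $(1+\delta)^{q-p}\le\delta$. Write
$A_n:=\{R_n<|u|\le R_{n+1}\}$ for $n\ge0$. The representation of $\chi$ gives
\[
M_j\Re f_j(u)=\int\big(\Psi(u+R_jv)-\Psi(u+R_{j-1}v)\big)\zeta(v)\d v,
\]
and therefore
\begin{equation}\label{eq:osc}
|\Re f_j(u)|\le\frac{2\|\zeta\|_{L^1}}{M_j}\sup_{|v|\le R_j}|\Psi(u+v)-\Psi(u)| .
\end{equation}
For $n-p\le j\le n-q$ we have $M_j\asymp h_n$. Slow variation and \eqref{eq:osc} thus show
that
\begin{equation}\label{eq:small}
\max_{n-p\le j\le n-q}\ \sup_{2R_j\le|u|\le R_{n+2}}|\Re f_j(u)|\to0
\qquad\text{as }n\to\infty .
\end{equation}
Now let $n$ be large and $u\in A_n$. By the choice of $q$, every $v$ with $|v|\le R_{n-q}$
satisfies $\Psi(v)\le\theta\Psi(u)$. So \eqref{eq:osc} also gives
$|\Re f_j(u)|\le C\omega(u)$ for $n-p\le j\le n-q$. Moreover,
\[
\sum_{n-p<j\le n-q}M_j\ge(1-\delta)h_{n-q}\ge\frac{1-\delta}{(1+\delta)^2}\,\theta h_{n+1}.
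\]
With $k_j:=\lfloor(1-\delta)N_j\rfloor$, the sum of the $k_j$ over this range is at least
$(1-4\delta-o(1))\theta\Psi(u)$. Since $\omega(u)\to0$, we obtain
\[
\prod_{j\le n}|\Re f_j(u)|^{k_j}\le\omega(u)^{(1-5\delta)\theta\Psi(u)}
\le|u|^{-(1-5\delta)\beta}.
\]
It follows that
\begin{equation}\label{eq:S}
S:=\sum_{n\ge0}\int_{A_n}\prod_{j\le n}|\Re f_j(u)|^{2k_j}\d u<\infty .
\end{equation}
For symmetric $\nu$ this completes the proof.

\emph{Step 4: a majorant.} We claim that for all large $n$ and all $u_0\in\R^d$
\begin{equation}\label{eq:major}
\int_{|u-u_0|\le R_n}\prod_{j\le n}|f_j(u)|^{2k_j}\d u\le2^d\,4^{h_n}S .
\end{equation}
Let $B$ be the centered ball of radius $R_n$ and
$\Lambda:=|B|^{-1}\mathbf 1_B*\mathbf 1_B$. Then
$2^{-d}\mathbf 1_B\le\Lambda\le\mathbf 1_{2B}$ and $\F\Lambda\ge0$. The integrand in
\eqref{eq:major} is $\F\tau$, where $\tau$ is the convolution, over $j\le n$, of $k_j$
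copies of $\rho_j$ and $k_j$ copies of its reflection. Replacing every factor by
$\rho_j^s$ gives a measure $\tau'$ with $\tau\le4^{k_1+\dots+k_n}\tau'$. For large $n$ we have
$k_1+\dots+k_n\le h_n$, and so
\[
\int\Lambda(u-u_0)\F\tau(u)\d u=\int e^{i\langle u_0,x\rangle}\F\Lambda(x)\tau(\d x)
\le4^{h_n}\int\F\Lambda\,\d\tau'
=4^{h_n}\int\Lambda(u)\prod_{j\le n}|\Re f_j(u)|^{2k_j}\d u .
\]
Since $2R_n\le R_{n+1}$, the last integral is at most $S$. This proves \eqref{eq:major}.

\emph{Step 5: removing the factor $4^{h_n}$.} Let $n$ be large and $m:=n-p$. There is
$c_0>0$, independent of $n$, with $N_m-k_m\ge c_0h_{n+1}$. Define $\lambda\in(0,1)$ by
$\lambda^{2c_0}=1/8$ and put $A_n':=\{u\in A_n:|f_m(u)|>\lambda\}$. By \eqref{eq:major},
applied with $n+1$,
\begin{equation}\label{eq:part1}
\int_{A_n\setminus A_n'}\Phi^2\lesssim\lambda^{2(N_m-k_m)}4^{h_{n+1}}\le2^{-h_{n+1}} .
\end{equation}

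Next let $u_1,\dots,u_s\in A_n'$ have mutual distances at least $2R_m$. Choose unimodular
$z_l$ with $z_lf_m(u_l)=|f_m(u_l)|$. The Cauchy--Schwarz inequality, $\rho_m\le2\rho_m^s$ and
\eqref{eq:small} give
\[
s^2\lambda^2\le\Big|\int\sum_{l=1}^sz_le^{i\langle u_l,x\rangle}\rho_m(\d x)\Big|^2
\le2\sum_{l,l'=1}^s|\Re f_m(u_l-u_{l'})|\le2s+o(1)s^2 .
\]
Thus $s\le4/\lambda^2$ for large $n$, and $A_n'$ is covered by at most $4/\lambda^2$ balls of
radius $2R_m\le R_{m+1}$. For $u\in A_n$ and $m+1<j\le n-q$, \eqref{eq:small} also yields
\[
|f_j(u)|^2\le(\Re f_j(u))^2+\int\sin^2\langle u,x\rangle\rho_j(\d x)
=(\Re f_j(u))^2+\frac{1-\Re f_j(2u)}2\le\frac23 .
\]
We have $h_{m+1}\le2\delta h_{n-q}$, so the $N_j$ in this range add up to at least
$h_{n-q}/2$. Applying \eqref{eq:major} with $m+1$ on each of the covering balls, we get
\begin{equation}\label{eq:part2}
\int_{A_n'}\Phi^2\lesssim(2/3)^{h_{n-q}/2}\,4^{2\delta h_{n-q}}\le e^{-h_{n-q}/10}.
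\end{equation}
The bounds \eqref{eq:part1} and \eqref{eq:part2} are summable in $n$. Hence $\Phi\in L^2$.
\end{proof}

\begin{example*}
Suppose that $|\phi(u)|\asymp|\phi(v)|$ uniformly for $|u|/2\le|v|\le2|u|$, and that
\[
\liminf_{|u|\to\infty}\frac{\Psi(u)\log\log|u|}{\log|u|}>\frac d2 .
\]
Then $\Psi$ is slowly varying, and $\omega\lesssim1/\Psi$ by \eqref{eq:half}. Condition
\eqref{eq:crit} holds for $\theta$ close to one, so $\mu$ has a density. Under this doubling
condition on $|\phi|$, the logarithm in the Hartman--Wintner condition can thus be divided by
$\log\log|u|$. In the polynomial case $|\phi(u)|=|u|^{-\alpha+o(1)}$ with $\alpha>0$, condition
\eqref{eq:crit} follows from $\omega\to0$ alone.
\end{example*}

To state the threshold we specify the profiles and tolerances in \eqref{eq:class}.

\begin{assumption}\label{ass}
The profile is $\ell(R)=\int_0^\infty(1-e^{-aR^2})\Pi(\d a)$ for an infinite measure $\Pi$
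on $(0,\infty)$ with $\int(a\wedge1)\Pi(\d a)<\infty$, and
\begin{equation}\label{eq:reg}
\ell(R')\sim\ell(R)\qquad\text{whenever }R\to\infty\text{ and }\log R'\sim\log R .
\end{equation}
The tolerance $\eps\colon[1,\infty)\to(0,1]$ is nonincreasing, tends to zero and satisfies
$\eps(R)\gtrsim1/R$.
\end{assumption}

Thus $\ell(R)=B(R^2)$ for an unbounded Bernstein function $B$. Possible choices are the
multiples of $(\log(1+z))^b$, $0<b\le1$, and of the iterates of $\log(1+z)$. Note that
$\ell$ is increasing and $\ell(R)/R^2$ is decreasing. We write $\mathcal C(\ell,\eps)$ for
the class of IDDs on $\R^d$ which satisfy \eqref{eq:class}, and we define $\kappa$ by
\eqref{eq:kappa}. For instance, $\kappa=c$ for each of the following pairs, where $0<b<1$
and $R$ is large:
\[
\begin{array}{ll}
\ell(R)\sim c\log R/\log\log R,\qquad&\eps(R)=1/\log R;\\[2pt]
\ell(R)\sim(\log R)^b,&\eps(R)=\exp(-c(\log R)^{1-b});\\[2pt]
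\ell(R)\sim\log\log R,&\eps(R)=R^{-c/\log\log R}.
\end{array}
\]

\begin{thm}\label{thm:ac}
Grant Assumption~\ref{ass} and let $\mu\in\mathcal C(\ell,\eps)$. Then $\mu^t$ is absolutely
continuous for every $t>0$ with $t\kappa>d/2$.
\end{thm}

\begin{proof}
The exponent $t\Psi$ of $\mu^t$ is slowly varying, and $\omega$ does not depend on $t$. Fix
$\theta<1$ with $\theta t\kappa>d/2$. By \eqref{eq:reg} and $\Psi(u)\sim\ell(|u|)$, there is
$\beta>0$ such that $\Psi(v)\le\theta\Psi(u)$ implies $|v|\le|u|^{1-\beta}$ for large $|u|$.
For such $v$, the monotonicity of $\ell(R)$ and of $\ell(R)/R^2$ gives
$|\ell(|u+v|)/\ell(|u|)-1|\lesssim|u|^{-\beta}$. Together with \eqref{eq:class} this yields
\[
\omega(u)\lesssim\eps(|u|/2)+|u|^{-\beta}.
\]
Since $\Psi(u)\sim\ell(|u|/2)\to\infty$ and $\eps\to0$, the lower limit in \eqref{eq:crit}
for $\mu^t$ is at least $\theta t\kappa$. Proposition~\ref{prop:crit} applies.
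\end{proof}

\section{Singularity below the threshold}

The constant $d/2$ has a simple explanation on the singular side as well. The jumps larger
than $1/R$ have total intensity about $\ell(R)$. If this part of the L\'evy measure is
replaced by random atoms of mass roughly $\eps(R)^2$, the exponent stays within the
tolerance up to the frequency $R$. The sum of these jumps then has entropy about
$2\ell(R)\log(1/\eps(R))$, whereas a density needs entropy $d\log R$ at resolution $1/R$. We
will repeat this replacement at a rapidly increasing sequence of frequencies.

Throughout this section Assumption~\ref{ass} holds and $\kappa<\infty$. Moving the mass of
$\Pi$ on $(1,\infty)$ to the point $1$ changes $\ell(R)$ by
$O(e^{-R^2})=o(\eps(R)\ell(R))$. Our examples will satisfy \eqref{eq:class} with $\eps/2$, so
we may assume that $\Pi$ is concentrated on $(0,1]$. Then $\Pi$ is the image of Lebesgue
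measure under a nonincreasing function $a\colon(0,\infty)\to(0,1]$. We have
$(1-e^{-A^2})\Pi([R^{-2},1])\le\ell(AR)$ for all $A>0$, and
\begin{equation}\label{eq:taub}
\ell(R)-\Pi([R^{-2},1])\le R^2\int_{(0,R^{-2})}z\,\Pi(\d z)
\lesssim\ell(2R)-\ell(R)=o(\ell(R)).
\end{equation}
Hence $\Pi([R^{-2},1])\sim\ell(R)=R^{o(1)}$. In particular
$\int_0^\infty\sqrt{a(y)}\,\d y<\infty$.

Let $G_{x,b}$ be the normal law with characteristic function
$e^{i\langle u,x\rangle-b|u|^2}$. By a \emph{mixture} we mean a L\'evy measure
$\nu=\nu_{(0,\infty)}$, where
\[
\nu_I:=\int_IG_{x(y),b(y)}\,\d y,\qquad I\subseteq(0,\infty),
\]
such that for some $y_0\ge0$ the following holds: on $(0,y_0]$ the functions $x$, $b$ and
$1/b$ are bounded, and $(x(y),b(y))=(0,a(y))$ for $y>y_0$. We put
$\psi_\nu(u):=\int(1-e^{i\langle u,x\rangle})\nu(\d x)$ and denote by $\mu_\nu$ the IDD with
characteristic function $e^{-\psi_\nu}$. The mixture $\nu_0$ with $y_0=0$ has
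$\psi_{\nu_0}(u)=\ell(|u|)$. Errors will be measured against the weight
\[
w(u):=\eps(|u|\vee1)\,\ell(|u|\vee1).
\]

Write $\ell_s:=\ell(e^s)$ and $\eps_s:=\eps(e^s)$ for integers $s\ge1$. There is a sequence
of integers $L\to\infty$ along which
\begin{equation}\label{eq:L}
\frac{\ell_L\log(1/\eps_L)}L\to\kappa,\qquad\frac{\ell_L}L\to0,\qquad
\frac{\ell_s}s\ge\frac{\ell_L}L\quad\text{for }1\le s\le L .
\end{equation}
Indeed, by monotonicity the lower limit \eqref{eq:kappa} is attained along integer values
of $\log R$. The second property follows from the first, since $\eps\to0$. Replacing $L$ by a
minimizer of $\ell_s/s$ over $s\le L$ gives the third. These minimizers tend to infinity, and
the replacement does not increase the first two quotients.

From now on $L$ runs through this sequence, and constants may depend on everything that
is fixed before $L$. We put
\[
r:=Le^{-L},\qquad M:=\Pi([r^2,1])\sim\ell_L .
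\]
Let $\nu$ be a mixture. For large $L$ we have $M>y_0$ and $b(y)\ge r^2$ on $(0,M)$. Given
an interval $I\subseteq(0,M]$ and an integer $T\ge1$, draw independent pairs $(y_i,x_i)$,
$i\le T$, where the \emph{label} $y_i$ is uniform on $I$ and, given $y_i$, the point $x_i$ has
law $G_{x(y_i),b(y_i)-r^2}$. The random measure
\[
\widehat\nu_I:=m\sum_{i=1}^TG_{x_i,r^2},\qquad m:=|I|/T,
\]
has expectation $\nu_I$ and the same total mass as $\nu_I$.

\begin{prop}\label{prop:sample}
Let $\nu$ be a mixture with $\Re\psi_\nu(u)\le2\ell(|u|\vee1)$ for all $u$, and let
$\eta\in(0,1)$. There is $A\ge1$ such that the following holds for all large $L$. If
\[
m\le m_0:=\frac{\eps_L^2\ell_L}{AL},
\]
then with probability at least $1/2$
\[
|\F\widehat\nu_I-\F\nu_I|\le\eta w\ \text{ on }\R^d\qquad\text{and}\qquad
m\sum_i|x_i|\le4\,\E\Big[m\sum_i|x_i|\Big].
\]
\end{prop}

\begin{proof}
Put $D:=\F\widehat\nu_I-\F\nu_I$ and $\eta':=\eta/(2e^2)$. By Markov's inequality, the second
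bound holds with probability at least $3/4$. Its right-hand side is at most
$C\int_I(|x(y)|+\sqrt{b(y)})\d y\lesssim1$. Since also $Mr\to0$, on this event $D$ is
Lipschitz continuous with a constant depending only on $\nu$.

We have $D(u)=-m\sum_i(z_i-\E z_i)$ with $z_i:=1-\F G_{x_i,r^2}(u)$. From $|1-z_i|\le1$ we
get $|z_i|\le2$ and $|z_i|^2\le2\Re z_i$. For $|u|\le e^s$, $1\le s\le L$, this gives
$\sum_i\E|mz_i|^2\le2m\Re\psi_\nu(u)\le4m\ell_s$. Bernstein's inequality for the real and
imaginary parts, together with \eqref{eq:L}, yields
\[
\PP\big(|D(u)|>\eta'\eps_s\ell_s\big)\le4\exp\big(-c\eta'^2\eps_s^2\ell_s/m\big)
\le4\exp(-c\eta'^2As).
\]
Since $\eps_s\ell_s\gtrsim e^{-s}$, the ball $\{|u|\le e^s\}$ contains a net of at most
$Ce^{2ds}$ points whose mesh, multiplied by the Lipschitz constant, is at most
$\eta'\eps_s\ell_s$. For large $A$, the union bound over these nets and over all $s\le L$ is
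at most $1/4$. So with probability at least $1/2$ the second bound holds and
\[
\sup_{|u|\le e^s}|D(u)|\le2\eta'\eps_s\ell_s\qquad\text{for all }1\le s\le L .
\]
If $s\ge1$ is minimal with $|u|\le e^s$, then $\eps_s\ell_s\le e^2w(u)$. This proves the first
bound for $|u|\le e^L$. For $|u|>e^L$ we have $r|u|\ge\log|u|$, and therefore
$|D(u)|\le2Me^{-r^2|u|^2}\le2M|u|^{-L}\le\eta w(u)$ if $L$ is large.
\end{proof}

The number of values taken by a sum of sampled jumps is controlled by the next result.

\begin{prop}\label{prop:entropy}
Let $N_1,\dots,N_n$ be independent Poisson variables with mean $\lambda\le1$, let
$z_1,\dots,z_n\in\Z^d$, and let $p$ be the probability mass function of $Y=\sum_iN_iz_i$. Then
$\iota:=-\log p(Y)$ satisfies
\[
\E\iota\le n\lambda\big(2+\log(1/\lambda)\big),\qquad
\Var\iota\le n\lambda\log^2(5+1/\lambda).
\]
\end{prop}

\begin{proof}
The variable $\iota$ lies between zero and the corresponding quantity for the vector
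$N=(N_i)$. So it is square integrable, and
$\E\iota\le n(\lambda-\lambda\log\lambda+\E\log N_1!)$. Since $\log k!\le k(k-1)/2$, the first
bound follows.

The Poincar\'e inequality for the Poisson law \citep[Thm.~18.7]{LP} states that
$\Var F(N)\le\lambda\sum_i\E[(F(N+e_i)-F(N))^2]$ for square integrable $F(N)$. Thus
$\Var\iota\le\lambda\sum_i\E\log^2V_i$ with $V_i:=p(Y+z_i)/p(Y)>0$. Clearly $\E V_i\le1$. The
identity $\lambda p(y-z_i)=\E[N_i\mathbf 1_{\{Y=y\}}]$ gives
\[
\E[1/V_i]=\sum_{y:\,p(y)>0}\frac{p(y-z_i)^2}{p(y)}
=\lambda^{-2}\,\E\big[\E[N_i|Y]^2\big]\le1+1/\lambda .
\]
Now use $|\log V_i|\le\log(e+V_i+1/V_i)$ and the concavity of $\log^2$ on $[e,\infty)$.
\end{proof}

Both constructions use these propositions in the same way. Let $\nu$ and $\eta$ be as in
Proposition~\ref{prop:sample} and let $t>0$. Let $I=(K,M]$ with $0\le K\le M/2$ be such that
$\nu_I$ is symmetric. Take $T=\lceil|I|/m_0\rceil$, so that $m_0/2\le m\le m_0$, and fix a sample
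with both properties in Proposition~\ref{prop:sample}. Taking real parts gives
$|\F\widehat\nu_I^{\,s}-\F\nu_I|\le\eta w$. Let $W$ have the symmetric IDD without Gaussian part
whose L\'evy measure is
\begin{equation}\label{eq:W}
t\big(\widehat\nu_I^{\,s}+\nu_{(M,\infty)}\big).
\end{equation}
Then $W$ equals $\sum_i(N_i^+-N_i^-)x_i$, with independent Poisson variables $N_i^\pm$ of mean
$tm/2$, plus a remainder. By \eqref{eq:taub}, the second moment of the remainder is at most
$C(r^2M+\int_M^\infty a(y)\d y)\lesssim r^2L$. Let $z_i\in\Z^d$ be a lattice point nearest to
$x_i/r$, put $Y:=\sum_i(N_i^+-N_i^-)z_i$, and define $p$ and $\iota$ as in
Proposition~\ref{prop:entropy}. By \eqref{eq:L},
\begin{equation}\label{eq:m0}
\ell_L\log(1/m_0)=2\ell_L\log(1/\eps_L)+\ell_L\log(AL/\ell_L)=(2\kappa+o(1))L .
\end{equation}
Proposition~\ref{prop:entropy} with $n=2T$ and $\lambda=tm/2$, and the bound on the remainder,
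now give
\begin{equation}\label{eq:info}
H:=\E\iota\le(2t\kappa+o(1))L,\qquad\Var\iota\lesssim L^2/\ell_L,\qquad
\E|W-rY|\lesssim rL .
\end{equation}

\begin{thm}\label{thm:sing}
Grant Assumption~\ref{ass} and let $\kappa<\infty$. There is a symmetric
$\mu\in\mathcal C(\ell,\eps)$ such that $\mu^t$ is singular for every $t>0$ with $t\kappa<d/2$.
\end{thm}

\begin{proof}
\emph{Step 1: one replacement.} Let $\nu$ be a symmetric mixture as in
Proposition~\ref{prop:sample}, let $\eta\in(0,1)$ and let $2t\kappa<d-\delta$ for some
$\delta>0$. Apply the above construction with $K=0$. Then
$\nu':=\widehat\nu_I^{\,s}+\nu_{(M,\infty)}$ is a symmetric mixture with
$|\psi_{\nu'}-\psi_\nu|\le\eta w$, and $W$ has law $\mu_{\nu'}^t$. By \eqref{eq:info} and
$\ell_L\to\infty$, the probability that $p(Y)\ge e^{-(d-\delta)L}$ and $|W-rY|\le rL^2$ tends
to one. On this event $W$ lies in a fixed union of at most $e^{(d-\delta)L}$ balls of radius
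$L^3e^{-L}$. The volume of this union tends to zero.

\emph{Step 2: iteration.} Choose $t_n\uparrow d/(2\kappa)\in(0,\infty]$ with $t_n\kappa<d/2$.
Start from $\nu_0$ and $\eta_1=1/4$. Given $\nu_{n-1}$ and $\eta_n$, Step~1 provides a
symmetric mixture $\nu_n$ and a smooth function $0\le g_n\le1$, whose support $E_n$ is compact
and has volume at most $2^{-n}$, such that
\[
|\psi_{\nu_n}-\psi_{\nu_{n-1}}|\le\eta_nw,\qquad\int g_n\,\d\mu_{\nu_n}^{t_n}\ge1-2^{-n}.
\]
Then choose $0<\eta_{n+1}\le\eta_n/2$ with $2t_n\eta_{n+1}\int|\F^{-1}g_n|\,w\le2^{-n}$. Since
$\sum_n\eta_n\le1/2$, every $\nu_n$ satisfies the hypothesis of Proposition~\ref{prop:sample}.

The exponents converge locally uniformly to a function $\psi$ with
\[
|\psi(u)-\ell(|u|)|\le w(u)/2,\qquad|\psi-\psi_{\nu_n}|\le2\eta_{n+1}w .
\]
By L\'evy's continuity theorem, $e^{-\psi}$ is the characteristic function of an IDD
$\mu\in\mathcal C(\ell,\eps/2)$. All exponents have nonnegative real part, so
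$|e^{-t\psi}-e^{-t\psi_{\nu_n}}|\le t|\psi-\psi_{\nu_n}|$. Fourier inversion of $g_n$ therefore
gives $\mu^{t_n}(E_n)\ge1-2^{1-n}$.

If $t\kappa<d/2$, then $\mu^{t_n}=\mu^t*\mu^{t_n-t}$ for large $n$. Hence some translate of
$E_n$ has $\mu^t$-measure at least $1-2^{1-n}$. As its volume is at most $2^{-n}$, the law
$\mu^t$ is singular.
\end{proof}

By Theorem~\ref{thm:ac}, for $0<\kappa<\infty$ this process passes from singular to absolutely
continuous laws exactly at the time $d/(2\kappa)$. For $\kappa=0$ it is singular at all times.

The modulus $|\phi|$ is itself the characteristic function of an IDD $\overline\mu$, whose
L\'evy measure is $\nu^s$. Passing from $\mu$ to $\overline\mu$ gives every jump a random sign.
For sparse atoms this adds one bit of entropy per jump. We now tune the number of atoms so
that these bits make the difference between a singular law and a density.

\begin{thm}\label{thm:pair}
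Grant Assumption~\ref{ass}, and let $\kappa<d/2$ and $\ell(R)\gtrsim(\log R)^{0.99}$ for large
$R$. Then $\mathcal C(\ell,\eps)$ contains a singular IDD $\mu$ and an absolutely continuous IDD
$\overline\mu$ with $|\F\mu|=\F\overline\mu$ on all of $\R^d$.
\end{thm}

\begin{proof}
Let $\nu$ be a mixture as in Proposition~\ref{prop:sample}, not necessarily symmetric, and
let $\eta\in(0,1)$. For large $L$ we will construct a mixture $\nu'$ with
$|\psi_{\nu'}-\psi_\nu|\le2\eta w$ and with the following properties as $L\to\infty$:
\begin{itemize}
\item[(a)] $\mu_{\nu'}$ gives mass $1-o(1)$ to a finite union of balls of volume $o(1)$;
\item[(b)] $\|\overline\mu_{\nu'}-\overline\mu_\nu\|_{TV}\to0$.
\end{itemize}
This suffices. Indeed, we can then run the iteration in the proof of Theorem~\ref{thm:sing}
with $t_n=1$, requiring in addition
$\|\overline\mu_{\nu_n}-\overline\mu_{\nu_{n-1}}\|_{TV}\le2^{-n}$. The limit $\mu$ is singular, and
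$\overline\mu_{\nu_n}\to\overline\mu$ in total variation. For every $y>0$, the law
$\overline\mu_{\nu_n}$ has a compound Poisson factor which is absolutely continuous apart from an
atom of mass $e^{-y}$. So $\overline\mu_{\nu_n}$ is absolutely continuous, and so is
$\overline\mu$.

\emph{Step 1: the small jumps.} Put $K:=L^{0.9}$. Since $M\sim\ell_L\gtrsim L^{0.99}$, we have
$y_0<K\le M/2$ for large $L$, and $\nu_{(K,M]}$ is symmetric. Construct $W$, $Y$ and $H$ as in
\eqref{eq:W} and \eqref{eq:info} with $t=1$. The second bound in Proposition~\ref{prop:sample}
gives
\begin{equation}\label{eq:Wsmall}
\E|W|\lesssim\int_K^\infty\sqrt{a(y)}\,\d y+rM\to0 .
\end{equation}
Because $\kappa<d/2$, the number $\Gamma:=dL-H$ satisfies $\Gamma\asymp L$.

In what follows $k$ denotes an integer with $|k-K|\le K^{0.6}$, and all estimates are uniform in
$k$. Let $W_k$ be the sum of $W$ and an independent variable with law $G_{0,kr^2}$. By
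\eqref{eq:info} we have $\Var\iota\lesssim L^{1.01}$, and the event
\[
\Omega_k:=\big\{|\iota-H|\le L^{0.6},\ |W_k-rY|\le rL^2\big\}
\]
has probability $1-o(1)$. On $\Omega_k$, the variable $W_k$ lies in the union $E$ of the balls of
radius $rL^2$ around the points $rz$ with $p(z)\ge\exp(-H-L^{0.6})$. Let $q_k$ be the density of
the measure $\PP(W_k\in\cdot\,,\Omega_k)$. Given $Y$, the density of $W_k$ is at most $r^{-d}$.
Moreover, only $O(L^{2d})$ values of $Y$ contribute to $q_k$ at a given point, each with
probability at most $\exp(-H+L^{0.6})$. Hence
\begin{equation}\label{eq:Eq}
|E|\le e^{-\Gamma+o(K)},\qquad\|q_k\|_\infty\le e^{\Gamma+o(K)},\qquad\int q_k=1-o(1).
\end{equation}

\emph{Step 2: the large jumps.} The sample from $(K,M]$ stays fixed. The symbols $T$, $x_i$ and
$y_i$ now refer to a new sample from $(0,K]$, of size
\[
T:=\big\lceil K\exp(\Gamma/K-4/3)\big\rceil .
\]
Then $\log(T/K)\asymp L^{0.1}$, whereas $\log(1/m_0)\lesssim L^{0.01}$ by \eqref{eq:m0}. So
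$K/T\le m_0$ and Proposition~\ref{prop:sample} applies. With probability at least $1/2$ the mixture
\[
\nu':=\widehat\nu_{(0,K]}+\widehat\nu^{\,s}_{(K,M]}+\nu_{(M,\infty)}
\]
satisfies $|\psi_{\nu'}-\psi_\nu|\le2\eta w$. Since $K^{0.6}\log T=o(K)$ and $k^2/T\to0$,
Stirling's formula gives
\begin{equation}\label{eq:binom}
\log\binom Tk=K\log\frac{eT}K+o(K)=\Gamma-\frac K3+o(K).
\end{equation}

The measure $\mu_{\nu'}$ is the law of $x_{i_1}+\dots+x_{i_N}+W_N$, where $N$ is Poisson with mean
$K$, the indices are uniform on $\{1,\dots,T\}$, and $N$, the indices and $(W_k)$ are independent.
For $\overline\mu_{\nu'}$, each summand $x_{i_j}$ is multiplied by an independent fair sign. With
probability $1-o(1)$ we have $|N-K|\le K^{0.6}$ and the indices are distinct. Thus $\mu_{\nu'}$
gives mass $1-o(1)$ to a union of $\sum_k\binom Tk$ translates of $E$. By \eqref{eq:Eq} and
\eqref{eq:binom} this union has volume at most $e^{-K/3+o(K)}$. So (a) holds for every sample.

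\emph{Step 3: signed sums fill the space.} Let $\mathcal J_k$ be the collection of $k$-element
subsets of $\{1,\dots,T\}$ with a sign attached to each element. For $J\in\mathcal J_k$ let $S_J$
be the corresponding signed sum of the $x_i$. By \eqref{eq:Eq} and \eqref{eq:binom},
\begin{equation}\label{eq:diag}
\frac{\|q_k\|_\infty}{|\mathcal J_k|}\le\exp\big(-(\log2-\tfrac13)K+o(K)\big).
\end{equation}
Given the sample, let $P_k$ be the law of $S_J+W_k$ for uniformly distributed $J$. In the rest of
the proof, $\E$ and $\Var$ refer to the sample. We claim that
\begin{equation}\label{eq:cover}
\E\|P_k-\E P_k\|_{TV}\to0 .
\end{equation}

From $\Pi([R^{-2},1])\gtrsim(\log R)^{0.99}$ we get $b(y)\ge\exp(-C(1+y)^{1.02})$ for all $y>0$.
For $y\le K$ and large $L$ this exceeds $2r^2$. Given its label, the point $x_i$ therefore has a
density bounded by
\begin{equation}\label{eq:dens}
\exp\big(C(1+y_i)L^{0.02}\big).
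\end{equation}
Call $J$ \emph{good} if, for every $j\le k$, the $j$th smallest label in $J$ is at most
$jL^{0.01}$. The labels are independent and uniform on $(0,K]$. By the Chernoff bound, a fixed $J$
fails to be good with probability at most $\sum_{j\ge1}\exp(-cjL^{0.01})=o(1)$. Define
\[
f(z):=\frac1{|\mathcal J_k|}\sum_{J\in\mathcal J_k}\mathbf 1_{\{J\text{ good}\}}\,q_k(z-S_J).
\]
Then $f(z)\d z\le P_k$ and $\int\E f=1-o(1)$. So \eqref{eq:cover} follows once we show
$\E\|f-\E f\|_{L^1}\to0$.

Terms of $f$ with disjoint index sets are independent. For the other pairs $J,J'$ we bound the
covariance by the expectation of the product. After integration in $z$, this expectation is at most
\[
\E\big[\mathbf 1_{\{J'\text{ good}\}}\,Q(S_J-S_{J'})\big],\qquad
Q(x):=\int q_k(z)q_k(z+x)\d z .
\]
Note that $\int Q\le1$ and $Q(0)\le\|q_k\|_\infty$. Suppose that $J\ne J'$ and that their index sets
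have $j\ge1$ elements in common. If $j<k$ and $J'$ is good, some index $i$ of $J'$ outside $J$ has
$y_i\le(j+1)L^{0.01}$. If $j=k$, some index $i$ carries opposite signs, and
$y_i\le K\le(j+1)L^{0.01}$. In both cases $i$ can be chosen as a function of the labels, and $x_i$
enters $S_J-S_{J'}$ with coefficient $\pm1$ or $\pm2$. Condition on all labels and on all points
except $x_i$. By \eqref{eq:dens}, the expectation above is at most $\exp(CjL^{0.03})$.

The proportion of pairs with $j$ common indices is at most $(k^2/T)^j$. Using \eqref{eq:diag} for the
pairs with $J=J'$, we arrive at
\[
\int\Var f(z)\,\d z\le\frac{\|q_k\|_\infty}{|\mathcal J_k|}
+\sum_{j\ge1}\Big(\frac{k^2}T\,e^{CL^{0.03}}\Big)^j\le e^{-cL^{0.1}}.
\]
By the Cauchy--Schwarz inequality, $\int_{|z|\le L}\E|f-\E f|\to0$. We also have
$\E|S_J|\le k\E|x_1|\lesssim1$, and $W_k\to0$ in probability by \eqref{eq:Wsmall}. Hence
$\int_{|z|>L}\E f\to0$. This proves \eqref{eq:cover}.

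\emph{Step 4: conclusion.} Let $\lambda_y$ be the compound Poisson law with L\'evy measure
$\nu_{(0,y]}^s$, and let $\rho$ be the law of $W$. By the definition of the sample,
$\E P_k=(\nu_{(0,K]}^s/K)^{*k}*\rho$. Averaging \eqref{eq:cover} over $k$ with Poisson weights gives
\[
\E\|\overline\mu_{\nu'}-\lambda_K*\rho\|_{TV}\to0 .
\]
On the other hand, $\overline\mu_\nu=\lambda_K*\rho'$, where $\rho'$ is the symmetric IDD with L\'evy
measure $\nu_{(K,\infty)}$. Both $\rho$ and $\rho'$ converge weakly to $\delta_0$. For fixed $y$ and all
$K\ge y$, the continuity of translations in $L^1$ yields
\[
\|\lambda_K*\delta_z-\lambda_K\|_{TV}\le\|\lambda_y*\delta_z-\lambda_y\|_{TV}\le2e^{-y}+o(1)
\qquad\text{as }z\to0 .
\]
Since $y$ is arbitrary, $\lambda_K*\rho$ and $\lambda_K*\rho'$ are both within $o(1)$ of $\lambda_K$ in
total variation. Thus $\E\|\overline\mu_{\nu'}-\overline\mu_\nu\|_{TV}\to0$. By Markov's inequality we
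can choose samples which satisfy (b) as well as the bound on $\psi_{\nu'}-\psi_\nu$ from Step~2.
\end{proof}

We finish with the case where $|\phi|$ is known up to constant factors.

\begin{cor}\label{cor:loglog}
Let $c>0$.
\begin{enumerate}
\item[(i)] If $c>d/2$, every IDD on $\R^d$ with $|\phi(u)|\asymp|u|^{-c/\log\log|u|}$ for large $|u|$
is absolutely continuous.
\item[(ii)] If $c<d/2$, there is a singular IDD on $\R^d$ with $|\phi(u)|\sim|u|^{-c/\log\log|u|}$ such
that $|\phi|$ is the characteristic function of an absolutely continuous IDD.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) is covered by the example after Proposition~\ref{prop:crit}. For (ii), take an increasing
$g\in C^1([0,\infty))$ with $g(0)=0$ and $g(s)=cs/\log s$ for large $s$. Let $\Pi$ be the image of
$g'(s)\d s$ under $s\mapsto e^{-2s}$. Then
\[
\ell(R)-g(\log R)=\int_{-\log R}^\infty\big(1-\exp(-e^{-2v})-\mathbf 1_{\{v<0\}}\big)\,
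g'(\log R+v)\,\d v .
\]
The bracket is integrable on $\R$, and $g'$ is bounded and tends to zero. So the right-hand side tends
to zero as $R\to\infty$. With $\eps(R)=1\wedge(1/\log R)$, Assumption~\ref{ass} holds, $\kappa=c$ and
$\eps(R)\ell(R)\to0$. Theorem~\ref{thm:pair} gives the assertion.
\end{proof}

Theorem~\ref{thm:pair} concerns a single time. We do not know whether the existence of densities at
\emph{all} times $t>0$ is determined by $|\phi|$.

\begin{thebibliography}{99}

\bibitem[Brown(1977)]{Brown}
Brown, G. (1977). Singular infinitely divisible distributions whose characteristic functions vanish at
infinity. \emph{Math. Proc. Cambridge Philos. Soc.} 82, 277--287.

\bibitem[Fisz and Varadarajan(1963)]{FV}
Fisz, M. and V.~S. Varadarajan (1963). A condition for absolute continuity of infinitely divisible
distribution functions. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 1, 335--339.

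\bibitem[Grzywny et~al.(2019)]{GRT}
Grzywny, T., M. Ryznar, and B. Trojan (2019). Asymptotic behaviour and estimates of slowly varying
convolution semigroups. \emph{Int. Math. Res. Not.} 2019(23), 7193--7258.

\bibitem[Hartman and Wintner(1942)]{HW}
Hartman, P. and A. Wintner (1942). On the infinitesimal generators of integral convolutions.
\emph{Amer. J. Math.} 64, 273--298.

\bibitem[Hennecart et~al.(1999)]{HRY}
Hennecart, F., G. Robert, and A. Yudin (1999). On the number of sums and differences.
\emph{Ast\'erisque} 258, 173--178.

\bibitem[Kallenberg(1981)]{Kal}
Kallenberg, O. (1981). Splitting at backward times in regenerative sets. \emph{Ann. Probab.} 9,
781--799.

\bibitem[Knopova and Schilling(2013)]{KS}
Knopova, V. and R.~L. Schilling (2013). A note on the existence of transition probability densities of
L\'evy processes. \emph{Forum Math.} 25, 125--149.

\bibitem[K\"orner(2008)]{Koerner}
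K\"orner, T.~W. (2008). On a theorem of Saeki concerning convolution squares of singular measures.
\emph{Bull. Soc. Math. France} 136, 439--464.

\bibitem[Last and Penrose(2018)]{LP}
Last, G. and M. Penrose (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Montgomery(1994)]{Mont}
Montgomery, H.~L. (1994). \emph{Ten Lectures on the Interface between Analytic Number Theory and
Harmonic Analysis}. American Mathematical Society.

\bibitem[Orey(1968)]{Orey}
Orey, S. (1968). On continuity properties of infinitely divisible distribution functions.
\emph{Ann. Math. Statist.} 39, 936--937.

\bibitem[Salez(2024)]{Salez}
Salez, J. (2024). Cutoff for non-negatively curved Markov chains. \emph{J. Eur. Math. Soc.} 26,
4375--4392.

\bibitem[Sato(1999)]{Sato}
Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University
Press.

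\bibitem[Trabs(2014)]{Trabs}
Trabs, M. (2014). On infinitely divisible distributions with polynomially decaying characteristic
functions. arXiv:1405.3524.

\bibitem[Tucker(1965)]{Tucker}
Tucker, H.~G. (1965). On a necessary and sufficient condition that an infinitely divisible distribution
be absolutely continuous. \emph{Trans. Amer. Math. Soc.} 118, 316--330.

\bibitem[Wyner(1975)]{Wyner}
Wyner, A.~D. (1975). The common information of two dependent random variables.
\emph{IEEE Trans. Inform. Theory} 21, 163--179.

\bibitem[Zabczyk(1970)]{Zab}
Zabczyk, J. (1970). Sur la th\'eorie semi-classique du potentiel pour les processus \`a accroissements
ind\'ependants. \emph{Studia Math.} 35, 227--247.

\end{thebibliography}

\end{document}
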